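# CONVERSE STABILITY THEOREMS IN VECTOR-VALUED AND SET-VALUED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

Huang proved that efficient points are stable when the epigraphs of the objectives converge in the sense of Painlevé–Kuratowski. We study when this convergence is necessary for stability under all linear perturbations of the objectives. The ordering cone of the Banach space $Y$ has a bounded base, the feasible sets and objective values lie in fixed compact sets, and the limit feasible set $E$ is convex and has more than one point. For finite-dimensional $E$, epigraph convergence is necessary for all vector-valued problems, convex or not, if and only if $\dim E<\dim Y$ and every compact subset of $Y$ is order bounded. For a convex limit problem with $m$ criteria and a cone with interior, we find the weakest possible hypothesis: recovery sequences are needed only on faces of the epigraph of dimension less than $m$. This criterion also covers convex set-valued problems with finitely many variables. For nonconvex set-valued problems the converse can fail whenever $\dim Y\ge2$.

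**Key Words: Painlevé–Kuratowski Convergence; Efficient Point; Linear Perturbation; Converse Theorem; Stability**

## 1. INTRODUCTION

Attouch and Riahi [1, Section 5] gave conditions under which every efficient point of a multiobjective problem is a limit of efficient points of approximating problems. Huang [2] passed to Banach spaces, general cones and set-valued maps. He also weakened their convergence assumption to convergence of the epigraphs, which is hypothesis (b) of his theorems. Later papers give further sufficient conditions for convex [3, 4, 5] and star-shaped [6] data. We ask how far (b) can be weakened.

Hypothesis (b) survives the addition of the same linear map to all objectives. Any substitute with this invariance must therefore make every linearly perturbed problem stable. For one criterion, such stability is pointwise convergence of the Fenchel conjugates. It is linked to epigraph convergence for convex functions by Wijsman's theorem [7], but it cannot distinguish a function from its convex envelope. For several criteria, the perturbed efficient sets form, up to sign, the conjugate map studied in [8].

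We show that this map detects nonconvex behaviour. Under the compactness assumptions of Section 2, with a convex limit feasible set that is not a point and a cone with interior, (b) is necessary for vector-valued problems as soon as there are more criteria than variables. No convexity of the objectives is needed, and the dimension bound is sharp. We also identify the cones for which the converse holds, and we find the exact substitute for (b) when the limit problem is convex. We know of no earlier converse of this kind for nonconvex approximations. The dimension count in Lemma 3.1 is of the classical type used by Dubins [9], and the set-valued result uses a theorem of Asplund [10].

Section 2 fixes the terminology, Section 3 contains the theorems and their proofs, and Section 4 sums up.

## 2. CONCEPTS AND NOTATIONS

Let $X\ne\{0\}$ and $Y$ be real Banach spaces, and put $m=\dim Y\le\infty$. As in [2], $C\neq\{0\}$ is a closed convex cone in $Y$, and some $l_0\in Y^*$ satisfies $l_0(c)\ge\|c\|$ on $C$. We write $y\le z$ for $z-y\in C$, and $C^*$ for the positive polar cone. A functional is *strictly positive* if it is positive on $C\setminus\{0\}$.

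The set of efficient points of $A\subset Y$, denoted by $ext_{-C}A$ in [2], is
$$\operatorname{Min}A=\{y\in A:(y-C)\cap A=\{y\}\}=\operatorname{Min}(A+C).$$
Upper and lower limits of sets are those of Painlevé–Kuratowski. For a continuous linear map $T:X\to Y$, put $\hat T(x,z)=z+Tx$.

*Definition* 2.1 — A *problem* $(E,F)$ consists of a nonempty compact set $E\subset X$ and a map $F$ on $E$ with nonempty compact values in $Y$, such that $F(E)$ is relatively compact and
$$\operatorname{epi}F=\{(x,y):x\in E,\ y\in F(x)+C\}$$
is closed. It is *convex* if $\operatorname{epi}F$ is convex. Single-valued objectives are called *vector-valued* and written $f$.

For vector-valued $f$ with relatively compact range, closedness of the epigraph means that $\lambda\circ f$ is lower semicontinuous (l.s.c.) for all $\lambda\in C^*$. This is the assumption of [2, Theorem 3.2].

*Definition* 2.2 — Problems $(E_n,F_n)$, $(E,F)$ are *admissible data* if all feasible sets lie in one compact set $K\subset X$ and all objective values lie in one compact set $M\subset Y$.

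Admissibility implies hypotheses (a), (c) and (d) of [2] for all linear perturbations of the data. When $m<\infty$, the condition on the values is uniform boundedness.

*Definition* 2.3 — The data are *L-stable* if, for every continuous linear $T:X\to Y$,
$$\operatorname{Min}(F+T)(E)\subset\liminf_{n\to\infty}\operatorname{Min}(F_n+T)(E_n).$$

*Definition* 2.4 — Let $\Sigma(F)$ consist of the points $(x,y)$ with $x\in E$ and $y\in\operatorname{Min}F(x)$ that lie in the relative interior of no $m$-dimensional convex subset of $\operatorname{epi}F$. The last requirement is omitted if $m=\infty$. We compare Huang's hypothesis

**(b)** $\quad\limsup\operatorname{epi}F_n\subset\operatorname{epi}F\subset\liminf\operatorname{epi}F_n$

with the weaker one

**(b$_m$)** $\quad\limsup\operatorname{epi}F_n\subset\operatorname{epi}F\ $ and $\ \Sigma(F)\subset\liminf\operatorname{epi}F_n$.

*Definition* 2.5 — Let $E$ be convex and let $P:X\to\mathbb R^k$ be continuous and linear. We call $f$ *convex along the fibres of $P$* if
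$$f(tx+(1-t)x')\le tf(x)+(1-t)f(x')$$
whenever $x,x'\in E$, $Px=Px'$ and $0<t<1$. The convexity is *strict* if the two sides differ for $x\ne x'$.

*Definition* 2.6 — The cone has *property (U)* if every compact subset of $Y$ is order bounded (cf. Wickstead [11]).

Property (U) holds if $\operatorname{int}C\ne\emptyset$, and for $m<\infty$ the two conditions are equivalent. It fails for the positive cone of $\ell_1$. It holds for the cone $\{(t,x)\in\mathbb R\times c_0:0\le x_i\le t\text{ for all }i\}$, whose interior is empty.

We use three classical results.

- **Grothendieck** [12, Proposition 1.e.2]. Every compact subset of a Banach space lies in $\{\sum t_ka_k:t_k\ge0,\ \sum t_k\le1\}$ for some null sequence $\{a_k\}$.
- **Krein–Milman and Milman** [13, Chapter 3]. The closed convex hull of a nonempty compact set $A$ in a Banach space is compact and has extreme points, all of which belong to $A$.
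- **Asplund** [10]. Let $D\subset\mathbb R^N$ be compact and convex. A point of $D$ that lies in the relative interior of no $(k+1)$-dimensional convex subset of $D$ is a limit of points of exposed faces of dimension at most $k$.

## 3. CONVERSE THEOREMS FOR THE SET OF EFFICIENT POINTS

We begin with a weakening of (b) and the results on vector-valued problems. Their proofs follow a series of lemmas. The converse for set-valued problems comes last.

***Theorem* 3.1** — *Admissible data satisfying* (b$_m$) *are L-stable.*

***Theorem* 3.2** — *Assume* (U). *Let admissible data be L-stable, with a vector-valued limit problem $(E,f)$ in which $E$ is convex and has more than one point.*

*(i) If $\dim E<m$ or $m=\infty$, then* (b) *holds.*

*(ii) If $(E,f)$ is convex, then* (b$_m$) *holds.*

*(iii) If $f$ is strictly convex along the fibres of a continuous linear map $P:X\to\mathbb R^k$ with $k<m$, then* (b) *holds.*

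***Theorem* 3.3** — *Let $E\subset X$ be compact and convex, with more than one point.*

*(i) If $m\le\dim E<\infty$, there is a continuous $g:E\to C$, $g\not\equiv0$, such that*
$$\operatorname{Min}(g+T)(E)=\operatorname{Min}T(E)\quad\text{for every continuous linear }T.$$
*Consequently, each of the two inclusions in* (b) *can fail for L-stable data.*

*(ii) If* (U) *fails, there are admissible L-stable data with continuous vector-valued objectives and limit $(E,0)$ for which the first inclusion in* (b) *fails.*

Together these theorems give the following classification.

***Corollary* 3.1** — *Let $E$ be a finite-dimensional compact convex set with more than one point. L-stability is equivalent to* (b) *for all admissible vector-valued data with limit feasible set $E$ if and only if $C$ has property* (U) *and $\dim E<\dim Y$.*

*Remark* 3.1 : (*i*) Theorem 3.2 assumes no convexity of the approximating problems. Part (iii) says that $m$ criteria control $m-1$ nonconvex variables. Theorem 3.3(i), with $\dim E=m$, shows that they do not control $m$.

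(*ii*) Let $m<\infty$, $\operatorname{int}C\neq\emptyset$, and let $f$ be linear on a polytope that is not a point. Then $\Sigma(f)$ is the graph of $f$ over the faces of dimension less than $m$. These faces must be approximated, and nothing else need be.

(*iii*) The assumptions on $E$ cannot be dropped. Fix $u\ne0$. The zero objectives on $E_n=\{-u,0,u\}$ and $E=\{-u,u\}$ are L-stable and violate (b). If $m\ge2$, the same is true of $E=\{0\}$, $f=0$, $E_n=\{0,u/n\}$, $f_n(0)=0$ and $f_n(u/n)=a$, where $a\in\ker l_0\setminus\{0\}$.

*Lemma* 3.1 — Let $(E,F)$ be a problem and let $T$ be continuous and linear. For each $b\in\hat T(\operatorname{epi}F)$ there is $y\in\operatorname{Min}(F+T)(E)$ with $y\le b$. Moreover, $\operatorname{Min}(F+T)(E)\subset\hat T(\Sigma(F))$.

PROOF : The closure $\Gamma$ of the graph of $F$ is a compact subset of $\operatorname{epi}F$, and
$$\hat T(\operatorname{epi}F)=\hat T(\Gamma)+C=(F+T)(E)+C.$$
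A minimizer of $l_0$ on $\hat T(\Gamma)\cap(b-C)$ is thus efficient. This proves the first assertion.

Let $y$ be efficient and put $A=\{q\in\operatorname{epi}F:\hat Tq=y\}$. Each $(x,z)\in A$ has $z\in\operatorname{Min}F(x)$, so $A$ is compact. Take an extreme point $q\in A$ of its closed convex hull.

Suppose that $m<\infty$ and that $q$ lies in the relative interior of an $m$-dimensional convex subset of $\operatorname{epi}F$, with direction space $V$. If $\hat T$ is not injective on $V$, then $q$ is the midpoint of two distinct points of $A$. If it is injective, then $\hat T(V)=Y$, and $y$ is interior to $\hat T(\operatorname{epi}F)$. Both are impossible, so $q\in\Sigma(F)$. ∎

PROOF OF THEOREM 3.1 : Let $y\in\operatorname{Min}(F+T)(E)$. By Lemma 3.1 and (b$_m$), there are $q_n\in\operatorname{epi}F_n$ with $\hat Tq_n\to y$. Choose $y_n\in\operatorname{Min}(F_n+T)(E_n)$ with $y_n\le\hat Tq_n$.

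The graphs of the $F_n$ lie in $K\times M$. Hence $\{y_n\}$ is relatively compact and, by (b$_m$), its cluster points lie in $\hat T(\operatorname{epi}F)$. They are also $\le y$, so they equal $y$. Thus $y_n\to y$. ∎

The next lemma reduces the converse to a statement about two fixed sets and a cone with interior.

*Lemma* 3.2 — Assume (U), and let admissible data be L-stable. There is a subspace $Z\subset Y$, equal to $Y$ if $m<\infty$ and infinite-dimensional otherwise, with a norm for which the following hold. The inclusion $Z\to Y$ is continuous, $M$ is a compact subset of $Z$, and $C\cap Z$ has an interior point $e$ in $Z$.

Let $G\subset K\times M$ be the upper limit of any subsequence of the graphs of the $F_n$. Then, for every continuous finite-rank $T:X\to Z$ and every $y\in\operatorname{Min}(F+T)(E)$,
$$y\in\hat T(G),\tag{1}$$
$$y\notin\hat T(G)+\operatorname{int}_Z(C\cap Z).\tag{2}$$

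PROOF : Enlarge $M$ so that it spans $Y$ if $m<\infty$, and an infinite-dimensional space otherwise. Take $\{a_k\}$ from Grothendieck's theorem, and numbers $1\le r_k\to\infty$ with $r_ka_k\to0$. By (U), some $e$ satisfies $e\ge\pm r_ka_k$ for all $k$. Put
$$\|z\|_e=\inf\{r>0:-re\le z\le re\},\qquad Z=\{z:\|z\|_e<\infty\}.$$
If $-e\le z\le e$, then $\|z+e\|\le l_0(z+e)\le2l_0(e)$. So $\|\cdot\|_e$ is a norm and the inclusion is continuous. Clearly $e$ is interior to $C\cap Z$.

The tails $\sum_{k>N}t_ka_k$ have $e$-norm at most $\sup_{k>N}1/r_k$, so $M$ is totally bounded in $Z$. Order intervals are closed in $Y$. Hence a sequence that is Cauchy in $Z$ and converges in $Y$ also converges in $Z$, and $M$ is compact in $Z$.

By L-stability there are efficient points $y_n=\hat Tq_n\to y$, with $q_n$ in the graph of $F_n$. They lie in the compact subset $M+T(K)$ of $Z$, so they converge in $Z$. A cluster point of $\{q_n\}$ along the given subsequence proves (1).

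Suppose that $y-\hat Tq\in\operatorname{int}_Z(C\cap Z)$ for some $q\in G$. Along a subsequence, $q$ is a limit of points $q_n'$ of the graphs. Then $y_n-\hat Tq_n'\in C\setminus\{0\}$ for large $n$ in this subsequence, contrary to the efficiency of $y_n$. This proves (2). ∎

In Lemmas 3.3–3.5 and in the proof of Theorem 3.2 we keep the hypotheses of Lemma 3.2. We work in $Z$ and write $C$ for $C\cap Z$. This cone is closed, $l_0$ is still strictly positive on it, and efficient points are unchanged. Compactness of $M$ shows that $x\mapsto\min\lambda(F(x))$ is l.s.c. for every positive $\lambda\in Z^*$.

Again by compactness of $M$, the first inclusion in (b) holds if every $G$ is contained in $\operatorname{epi}F$. A point belongs to $\liminf\operatorname{epi}F_n$ if it belongs to every $G$. A translation of $X$ shifts all perturbed images by the same vector, so we may move any given point to the origin.

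We shall also use this observation.

**(B)** *Let $l$ be strictly positive and let $N\subset\ker l$ be a finite-dimensional subspace. If $w_j\in N$ and $w_j\le b_j$ with $\{b_j\}$ bounded, then $\{w_j\}$ is bounded.*

Otherwise a subsequence of $w_j/\|w_j\|$ would converge to a unit vector of $-C\cap\ker l$.

*Lemma* 3.3 — Let $E$ be convex with more than one point, and let $(x_0,v)\in G$. Then $x_0\in E$. If $(E,F)$ is convex, then $(x_0,v)\in\operatorname{epi}F$.

PROOF : If $x_0\notin E$, choose $\varphi\in X^*$ with $\varphi(x_0)<\min_E\varphi$, and put $T=t\varphi(\cdot)e$. For large $t$ we have $(F+T)(E)\subset v+Tx_0+\operatorname{int}C$, contrary to (2).

Now let $(E,F)$ be convex and $x_0=0\in E$, and suppose that $v\notin F(0)+C$. Separate $v$ from this closed convex set, add a small multiple of $l_0$ to the separating functional, and normalize. We obtain a strictly positive $l$ with $l(e)=1$ and $l(v)<h(0)$, where $h(x)=\min l(F(x))$.

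For $\varphi\in X^*$ put $\mu(\varphi)=\min_E(h+\varphi)$. Since $h$ is convex and l.s.c., $\mu(\varphi)>l(v)$ for some $\varphi$. The function $\mu$ is continuous, and it is unbounded below because $E\neq\{0\}$. We can therefore choose $\varphi$ with
$$l(v)<\mu(\varphi)<h(0).$$
The minimum is then attained at some $x_1\ne0$. Take $z_1\in F(x_1)$ with $l(z_1)=h(x_1)$, and $\chi\in X^*$ with $\chi(x_1)=1$. Put
$$\delta=\mu(\varphi)-l(v),\qquad w=v+\delta e-z_1-\varphi(x_1)e,\qquad T=\varphi(\cdot)e+\chi(\cdot)w.$$
Then $l(w)=0$ and $l\circ T=\varphi$. The point $z_1+Tx_1=v+\delta e$ minimizes $l$ on $(F+T)(E)$, so it is efficient. This contradicts (2). ∎

For nonconvex $f$ there need be no separating functional. In its place we use linear maps of very large norm.

*Lemma* 3.4 — Let $E$ be convex with more than one point, and let $f$ be vector-valued. Suppose that $m=\infty$, or that $f$ is convex along the fibres of some $P:X\to\mathbb R^k$ with $k<m$. Then $G\subset\operatorname{epi}f$.

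PROOF : By Lemma 3.3, it suffices to exclude the case $0\in E$, $(0,v)\in G$, $v-f(0)\notin C$. If $m<\infty$ and $P$ vanishes on $E$, the problem is convex and Lemma 3.3 applies. So we may assume that $m\ge2$ and, if $m<\infty$, that $P$ does not vanish identically on $E$.

*Step 1: two functionals.* Choose $\tau>0$ such that $q=v-f(0)+\tau e$ lies on the boundary of $C$. If $q\ne0$, put $p=q$. If $q=0$, let $p$ be any nonzero boundary point of $C$; one exists because $Z\setminus\{0\}$ is connected.

Let $\lambda\in C^*$ support $C$ at $p$, with $\lambda(e)=1$. Then $\lambda(p)=\lambda(q)=0$, so $\lambda(v)<\lambda(f(0))$. Adding a small multiple of $l_0$ to $\lambda$ and normalizing, we get a strictly positive $l$ with $l(e)=1$ and $l(v)<l(f(0))$. The functionals $\lambda$ and $l$ are independent, since $\lambda(p)=0<l(p)$.

*Step 2: a section of $E$.* We may assume that there are $\eta>0$ and $P:X\to\mathbb R^k$, with $k<m$ and $P$ not identically zero on $E$, such that
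$$\lambda(f(x))>\lambda(v)+\eta,\qquad l(f(x))>l(v)+\eta\qquad(x\in E\cap\ker P).\tag{3}$$
To see this, choose $\eta$ so that both inequalities hold at $0$.

If $m=\infty$, the points of $E$ at which one of them fails form a compact set not containing $0$. Some finite family of functionals in $X^*$ has no common zero on that set. Let $P$ consist of this family and one functional that is not identically zero on $E$.

If $m<\infty$, the functions $\lambda\circ f$ and $l\circ f$ are convex and l.s.c. on $E\cap\ker P$. Hence (3) holds after suitable $\varphi_1,\varphi_2\in X^*$ are added to them. Take a finite-rank $T_0$ with $\lambda\circ T_0=\varphi_1$ and $l\circ T_0=\varphi_2$. Replace $f$ by $f+T_0$ and $G$ by $\{(x,z+T_0x):(x,z)\in G\}$. This preserves (1), (2) and the point $(0,v)$.

*Step 3: the perturbations.* Put
$$L=\lim_{r\downarrow0}\ \inf\{l(f(x)):x\in E,\ 0<|Px|<r\}.$$
These sets are nonempty because $E$ is convex. By compactness, lower semicontinuity and (3), we have $L>l(v)+\eta$. Choose $x_j\in E$ and $z\in Z$ such that
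$$0<|Px_j|\to0,\qquad f(x_j)\to z,\qquad l(z)=L.$$

The set
$$\Omega=\{c\in\operatorname{int}C:\lambda(c)<\eta,\ l(c)=L-l(v)\}$$
contains $\frac\eta2e+Rp$ for a suitable $R>0$. It is relatively open in a hyperplane of dimension at least one. So we can choose $c\in\Omega$ such that $w=v+c-z$ is nonzero. Note that $l(w)=0$.

Since $k<m$, there is an injective linear map $J:\mathbb R^k\to\ker l$ taking the first coordinate vector to $w$. Let $R_j$ be an orthogonal map taking $Px_j/|Px_j|$ to that coordinate vector. Define
$$T_j=\frac{JR_jP}{|Px_j|}.$$
Then $l\circ T_j=0$ and $T_jx_j=w$, so
$$b_j:=f(x_j)+T_jx_j\to v+c.$$

*Step 4: the contradiction.* By Lemma 3.1, there are efficient points $y_j=f(x_j')+T_jx_j'\le b_j$ of $(f+T_j)(E)$. By (B), the sequence $\{T_jx_j'\}$ is bounded in the finite-dimensional space $J(\mathbb R^k)$. Hence $\{y_j\}$ is relatively compact and $|Px_j'|=O(|Px_j|)\to0$.

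If $Px_j'=0$, then (3) gives $\lambda(y_j)>\lambda(v)+\eta$. This is impossible for large $j$, because
$$\lambda(y_j)\le\lambda(b_j)\to\lambda(v+c)<\lambda(v)+\eta.$$
Thus $Px'_j\neq0$ for large $j$, and the definition of $L$ yields
$$\liminf l(y_j)=\liminf l(f(x_j'))\ge L=l(v+c).$$
Every cluster point $y$ of $\{y_j\}$ therefore satisfies $y\le v+c$ and $l(y)\ge l(v+c)$. So $y_j\to v+c$. For large $j$ we get $y_j\in v+\operatorname{int}C=\hat T_j(0,v)+\operatorname{int}C$, contrary to (2). ∎

*Lemma* 3.5 — Let $f$ be vector-valued, $0\in E$, and $l=l_0/l_0(e)$. For every continuous linear $P:X\to\mathbb R^k$ with $k<m$ and every $\varphi\in X^*$, there is $(x,z)\in G$ with
$$Px=0,\qquad l(z)+\varphi(x)\le l(f(0)).$$

PROOF : Take an injective linear $J:\mathbb R^k\to\ker l$ and put $T_j=\varphi(\cdot)e+jJP$. Lemma 3.1 and (1) give $(x_j,z_j)\in G$ with $z_j+T_jx_j\le f(0)$. Applying $l$, we get $l(z_j)+\varphi(x_j)\le l(f(0))$. By (B), $\{jJPx_j\}$ is bounded, so $Px_j\to0$. Any cluster point of $\{(x_j,z_j)\}$ has the required properties. ∎

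PROOF OF THEOREM 3.2 : If $\dim E<m<\infty$, choose $P:X\to\mathbb R^{\dim E}$ injective on $E$. Its fibres in $E$ are points, so this case is contained in (iii). In all cases Lemma 3.4 gives $G\subset\operatorname{epi}f$, with $P=0$ in (ii).

It remains to prove that $(x_0,f(x_0))\in G$ for every $x_0\in E$ or, in (ii), whenever this point belongs to $\Sigma(f)$. Take $x_0=0$, $l=l_0/l_0(e)$ and $h=l\circ f$. It suffices to find $(0,z)\in G$ with $l(z)\le h(0)$, since then $z\ge f(0)$ forces $z=f(0)$.

Let $m=\infty$. By compactness, for each $j$ there is a finite-rank $P$ such that $\|x\|<1/j$ on $E\cap\ker P$. Apply Lemma 3.5 with these maps and $\varphi=0$, and pass to a cluster point.

Let $m<\infty$. We claim that there is $P:X\to\mathbb R^k$, $k<m$, such that $f$ is convex on $E_0=E\cap\ker P$ and
$$f(u)+f(-u)\ne2f(0)\qquad\text{whenever }\pm u\in E_0,\ u\ne0.\tag{4}$$
In (iii), take the given $P$. In (ii), consider
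$$D=\{u:\pm u\in E,\ f(u)+f(-u)=2f(0)\}.$$
If $D$ contained $m$ independent vectors $u_i$, the points $(\pm u_i,f(\pm u_i))$ would be the vertices of an $m$-dimensional cross-polytope in $\operatorname{epi}f$ centred at $(0,f(0))$. This is excluded by the definition of $\Sigma(f)$. So we may take $P$ injective on $\operatorname{span}D$, and the claim follows.

Let $H$ be the epigraph of $h|_{E_0}$, a closed convex subset of $X\times\mathbb R$. By (4) and strict positivity of $l$, the point $(0,h(0))$ is extreme in $H$. The set
$$A=\{(x,l(z)):(x,z)\in G,\ Px=0\}$$
is a compact subset of $H$, and it is nonempty by Lemma 3.5.

Suppose that $(0,h(0))\notin\overline{\operatorname{conv}}A+(\{0\}\times\mathbb R_+)$. Strict separation gives $\varphi\in X^*$ and $\alpha\ge0$ with
$$\min_{(x,r)\in A}\,(\varphi(x)+\alpha r)>\alpha h(0).$$
Increasing $\alpha$ slightly, we may assume that $\alpha>0$. This contradicts Lemma 3.5 applied to $\varphi/\alpha$.

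Since $\overline{\operatorname{conv}}A\subset H$, it follows that $(0,h(0))$ belongs to $\overline{\operatorname{conv}}A$ and is extreme there. By Milman's theorem it belongs to $A$, as required. ∎

PROOF OF THEOREM 3.3 : (i) Fix $c\in C\setminus\{0\}$. Let $g(x)=\rho(x)c$, where $\rho$ is the distance to the relative boundary of $E$. Since $\dim E\ge m$, the set $\Sigma(0)$ lies over that boundary, where $g$ vanishes. Lemma 3.1 gives
$$T(E)+C=\operatorname{Min}T(E)+C\subset(g+T)(E)+C\subset T(E)+C.$$
So the efficient sets coincide. The constant sequence $(E,g)$ with limit $(E,0)$ is L-stable and violates the second inclusion in (b). The constant sequence $(E,0)$ with limit $(E,g)$ is L-stable and violates the first.

(ii) By Grothendieck's theorem, some null sequence $\{a_k\}$ has no lower bound. Put $\gamma(0)=0$ and $\gamma(1/(k+1))=a_k$ for $k\ge1$, and interpolate linearly. Extend $\gamma$ to a continuous, even, $1$-periodic map $\mathbb R\to Y$. Choose $\psi\in X^*$ nonconstant on $E$, and a point $x^*\notin E$. Define
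$$E_n=E\cup\{x^*\},\qquad f_n(x)=\frac{\gamma(n\psi(x))}{n}\quad(x\in E),\qquad f_n(x^*)=0.$$
With limit $(E,0)$ these data are admissible. The point $(x^*,0)$ violates the first inclusion in (b).

To prove L-stability, let $y=Tx\in\operatorname{Min}T(E)$, with $x\in E$. For large $n$ there is a segment $I_n\subset E$, all of whose points are within $O(1/n)$ of $x$, which $n\psi$ maps onto an interval between consecutive integers. We claim that some $\xi_n\in I_n$ satisfies
$$f_n(\xi_n)+T\xi_n\notin Tx^*+C.$$
Suppose not. The map $f_n$ takes equal values at points symmetric about the midpoint $\xi$ of $I_n$. Averaging over such pairs gives $\gamma(s)/n+T\xi\ge Tx^*$ for all $s$. This provides a lower bound for $\{a_k\}$, a contradiction.

Choose $y_n\in\operatorname{Min}(f_n+T)(E_n)$ with $y_n\le f_n(\xi_n)+T\xi_n$. Then $y_n\ne Tx^*$, so $y_n\in(f_n+T)(E)$. Since $f_n\to0$ uniformly, $\{y_n\}$ is relatively compact, and its cluster points lie in $T(E)\cap(y-C)=\{y\}$. Hence $y_n\to y$. ∎

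For set-valued problems the convex criterion persists in finite dimensions, but Theorem 3.2(i) has no analogue.

***Theorem* 3.4** — *(i) Let $X$ and $Y$ be finite-dimensional and $\operatorname{int}C\ne\emptyset$. Admissible data whose limit problem is convex and has more than one feasible point are L-stable if and only if* (b$_m$) *holds.*

*(ii) Let $m\ge2$, and let $E=-E$ be a nonempty compact convex subset of any Banach space $X$. There are admissible L-stable data on $E$, with upper semicontinuous objectives and a constant two-point limit objective, for which the first inclusion in* (b) *fails.*

PROOF : (i) Sufficiency is Theorem 3.1. Conversely, let the data be L-stable. Lemma 3.3 gives $G\subset\operatorname{epi}F$. We must show that each $(x_0,y_0)\in\Sigma(F)$ belongs to $G$.

Apply Asplund's theorem to the intersection of $\operatorname{epi}F$ with a closed ball centred at $(x_0,y_0)$. We obtain points $(x_j,y_j)\to(x_0,y_0)$ in the open ball that lie in exposed faces of this intersection of dimension less than $m$. By convexity, each exposing functional $(\varphi_j,\lambda_j)$ also attains its minimum over $\operatorname{epi}F$ at $(x_j,y_j)$. Its set $\Phi_j$ of minimizers there has the same dimension as the truncated face. Clearly $\lambda_j\in C^*$. Also $\lambda_j\ne0$, since otherwise $\Phi_j$ would contain the $m$-dimensional set $\{x_j\}\times(y_j+C)$.

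Choose $y_j'\in\operatorname{Min}F(x_j)$ with $y_j'\le y_j$. Then $(x_j,y_j')\in\Phi_j$. Every cluster point of $\{y_j'\}$ lies in $(F(x_0)+C)\cap(y_0-C)=\{y_0\}$, so $y_j'\to y_0$.

Fix $j$. Let $V$ be the direction space of $\Phi_j$, and put $V_0=\{w:(0,w)\in V\}\subset\ker\lambda_j$. Choose $(u_i,w_i)\in V$, $1\le i\le r$, such that the $u_i$ form a basis of the projection of $V$ on $X$. Since $r+\dim V_0\le m-1$, there are $b_1,\dots,b_r\in\ker\lambda_j$ that are independent modulo $V_0$. Put $Tu_i=b_i-w_i$, and put $Tu=\varphi_j(u)e/\lambda_j(e)$ on a complement of their span. Then $\lambda_j\circ T=\varphi_j$, and $\hat T$ is injective on $\Phi_j$.

Suppose that $(x,z)\in\operatorname{epi}F$ and $\hat T(x,z)=\hat T(x_j,y_j')-c$ with $c\in C$. Applying $\lambda_j$ shows that $(x,z+c)\in\Phi_j$. By injectivity, $x=x_j$ and $z+c=y_j'$, and minimality of $y_j'$ gives $c=0$. Thus $\hat T(x_j,y_j')$ is efficient and has only one preimage in $\operatorname{epi}F$. By (1), $(x_j,y_j')\in G$. Since $G$ is closed, $(x_0,y_0)\in G$.

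(ii) Take $a\in\ker l_0\setminus\{0\}$ and $F\equiv\{a,-a\}$. Put $E_n=E$, $F_n(x)=F(x)$ for $x\ne0$, and $F_n(0)=\{a,-a,0\}$. Then $(0,0)\in\operatorname{epi}F_n\setminus\operatorname{epi}F$.

For every $T$, the set $D=(F+T)(E)$ is symmetric and $(F_n+T)(E)=D\cup\{0\}$. No $y\in\operatorname{Min}D$ lies in $C\setminus\{0\}$, because it would be dominated by $-y\in D$. Hence $\operatorname{Min}D\subset\operatorname{Min}(D\cup\{0\})$, and the data are L-stable. ∎

## 4. CONCLUSIONS

We have measured hypothesis (b) of [2] against stability under all linear perturbations, for admissible data whose limit feasible set is convex and is not a point. For vector-valued problems with finitely many variables, (b) cannot be weakened precisely when compact sets are order bounded and the criteria outnumber the variables. Under (U), the optimal hypothesis for a convex vector-valued limit problem is (b$_m$), and the same holds for convex set-valued problems in finite dimensions.

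We have not found the weakest hypothesis for an individual nonconvex limit problem with $\dim E\ge\dim Y$. Our compactness assumption on the values is stronger than hypothesis (d) of [2], and the Mosco theorems of [2] with noncompact feasible sets are not treated.
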